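# What Regression-Based Independence Tests Can Orient: Equivalence Classes for Private Nonlinear Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Private nonlinear causal discovery has been built on the regression-based conditional independence test (RCIT), which asks whether $X-\mathbb E[X|\mathbf Z]$ and $Y-\mathbb E[Y|\mathbf Z]$ are independent. RCIT is treated as a substitute for a conditional independence test, so the search stops at a Markov equivalence class. We ask what the outcomes of RCIT actually determine in an additive noise model, and we answer exactly. Two causal graphs entail the same outcomes if and only if they are joined by reversals of *quiet* edges, a special kind of covered edge. Conditional independence can leave any chordal graph unoriented, whereas RCIT leaves only complete split graphs, and the size of its equivalence class has a product formula. For bounded in-degree, we recover this class in polynomial time under differential privacy. On $p$ variables, this adds at most $p$ positive sparse-vector answers to the skeleton search.

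## Introduction

Constraint-based causal discovery reconstructs a directed acyclic graph (DAG) from the outcomes of statistical tests. For conditional independence (CI) tests, its limits are well understood. The outcomes determine the skeleton and the v-structures (Verma and Pearl 1990). Indistinguishable DAGs are joined by covered edge reversals (Chickering 1995), and the undetermined edges form chordal graphs (Andersson, Madigan, and Perlman 1997).

On numerical data, CI tests are often replaced by RCIT (Ramsey 2014; Flaxman, Neill, and Smola 2016). In particular, (Zhang et al. 2023) combines RCIT with the sparse vector technique, which (Wang, Pang, and Song 2020) had used for categorical data. Their algorithm, PCD, spends privacy budget on RCIT outcomes and then reads them as CI statements.

This reading discards information. The DAGs $a\to b\to c\to d$ and $a\leftarrow b\to c\to d$ have the same CI statements. However, the residuals of $a$ and $d$ given $b$ are always independent in the second DAG, and need not be in the first. When outcomes are costly, it is natural to ask: **which DAGs can RCIT tell apart?**

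The closest earlier work obtains extra orientations from a different test. (Zhang et al. 2017) and, for linear non-Gaussian models, (Zhang, Zhou, and Guan 2018) go beyond the Markov class by also testing residuals against the regressors. Under further conditions, such tests identify the whole DAG (Peters et al. 2014). For causal additive models, (Maeda and Shimizu 2021) and (Pham, Maeda, and Shimizu 2026) regress the two variables on different sets. To our knowledge, the equivalence relation induced by RCIT itself has not been characterized.

We make the following contributions:

- We characterize this relation by edge reversals, and show that controlling sets no larger than the maximum in-degree already determine it (Theorem 2).
- We describe every equivalence class explicitly, including its size and its undetermined edges (Theorem 3).
- We give a differentially private algorithm that recovers the class (Theorem 4).

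## Preliminaries

### Causal Graphs and Markov Equivalence

Let $G$ be a DAG on a set $V$ of $p$ nodes. Write $pa(v)$ and $nd(v)$ for the parents and non-descendants of $v$. Primes refer to a second DAG $G'$. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. Two nodes are *related* if they have a common ancestor. This is marginal d-connection, so it depends only on the Markov class.

An edge $x\to y$ is *covered* if $pa(y)=pa(x)\cup\{x\}$. A node has at most one covered incoming edge. Reversing a covered edge changes neither the parents nor the descendants of any third node, because a directed path from that node can bypass the edge.

We use the following known facts.

**(K1)** DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl 1990).

**(K2)** Reversing a covered edge gives a Markov equivalent DAG. Let $G\ne G'$ be Markov equivalent. In a topological order of $G$, let $y$ be the first node with an incoming edge that is reversed in $G'$, and let $x$ be the last tail of such an edge into $y$. Then $x\to y$ is covered in $G$ (Chickering 1995). It follows that Markov equivalent DAGs have the same maximum in-degree.

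**(K3)** The edges whose direction varies in the Markov class connect $V$ into *chain components*. The class is obtained by orienting the subgraphs induced by these components independently, each without cycles or v-structures. All nodes of a component have the same parents outside it, and all descend from one source inside it. Contracting the components leaves an acyclic graph (Andersson, Madigan, and Perlman 1997).

**(K4)** d-separation satisfies the graphoid axioms (Pearl 1988). Two nodes are d-connected given $S$ exactly when some walk between them has all its colliders in $S$ and all its other interior nodes outside $S$.

### Regression-Based Conditional Independence Test

An *additive noise model* (ANM) on $G$ has $X_v=f_v(X_{pa(v)})+\varepsilon_v$, with arbitrary measurable $f_v$, independent noises and finite means. A *triple* $(x,y|Z)$ consists of two distinct nodes, in either order, and a set $Z\subseteq V\setminus\{x,y\}$. It is *accepted* if
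$$X_x-\mathbb E[X_x|X_Z]\ \perp\!\!\!\perp\ X_y-\mathbb E[X_y|X_Z].$$

**Definition 1.** *(RCIT equivalence). Let $\mathcal I(G)$ be the set of triples accepted in every ANM on $G$. The RCIT class of $G$ is the set of DAGs $G'$ with $\mathcal I(G')=\mathcal I(G)$. An ANM on $G$ is RCIT-faithful if it accepts only the triples in $\mathcal I(G)$.*

### Differential Privacy

An algorithm is $\epsilon$-differentially private if replacing one record changes the probability of any set of outputs by at most a factor $e^\epsilon$. The AboveThreshold mechanism receives adaptively chosen queries of global sensitivity $\triangle$. It draws a threshold from $Lap(2\triangle/\epsilon_0)$, adds $Lap(4\triangle/\epsilon_0)$ to each query, and answers "no" until a noisy query reaches the threshold. It then answers "yes" and stops. One run is $\epsilon_0$-differentially private (Dwork and Roth 2014).

## Equivalence Analysis of Regression-Based Conditional Independence Test

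We proceed in three steps. We read $\mathcal I(G)$ from the graph, find the edge reversals that preserve it, and then describe the class.

### Read Test Outcomes from the Graph

This step is preparatory. It rests on the familiar principle that residuals sharing a noise term should be dependent, which (Maeda and Shimizu 2021) takes as an assumption. We prove the form we need. Combining counterexamples in separate coordinates follows (Geiger and Pearl 1990).

For $v\notin Z$, let $B_v$ be the set of $z\in Z$ that are d-connected to $v$ given $Z\setminus\{z\}$.

**Definition 2.** *The node $x$ carries $(x,y|Z)$ if $pa(x)\subseteq Z$ and $Z\cup\{y\}\subseteq nd(x)$. The triple is detached if no node of $\{x\}\cup B_x$ is related to a node of $\{y\}\cup B_y$.*

Being detached depends only on the Markov class, and it is impossible when $x$ and $y$ are related.

**Theorem 1.** *A triple $(x,y|Z)$ lies in $\mathcal I(G)$ if and only if it is carried by $x$, carried by $y$, or detached. In each case $Z$ d-separates $x$ and $y$. Every DAG has an RCIT-faithful ANM whose noises have densities.*

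*Proof.* **Sufficiency.** If $x$ carries the triple, its residual is $\varepsilon_x-\mathbb E\varepsilon_x$, while the other residual is a function of $X_{nd(x)}$. The two are independent. The d-separation follows from the local Markov property and weak union.

Suppose the triple is detached. By the intersection axiom, $B_v$ d-separates $v$ from $Z\setminus B_v$. So the residual of $v$ is a function of $X_{\{v\}\cup B_v}$, and the two residuals depend on disjoint sets of noises. If a walk as in (K4) joined $x$ to $y$ given $Z$, then either it would have no collider, or its last collider would lie in $B_x$ and be related to $y$. Both cases contradict detachment.

**Necessity and faithfulness.** We build one model that rejects all remaining triples. At first each $X_v$ is an integer vector. Some of its coordinates are noise, and the others are functions of the parents' vectors.

For each remaining triple we add fresh coordinates. They include a fair bit $b\in\{0,1\}$ in the noise of some node $a$, copied to all descendants of $a$. We arrange that both residual vectors determine $b$, which makes them dependent. A *sign* means a fresh uniform $\pm1$ noise coordinate.

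Fix $v\in\{x,y\}$. A *zigzag* is a walk from $v$ that ends with an arrowhead at a node of $Z$, has its colliders in $Z$, and has its other interior nodes outside $Z$. There are three ways to make the residual of $v$ determine $b$.

1. *$a=v$.* Give $v$ the noise coordinate $bt$, where $t$ is a sign used nowhere else. Its residual is $bt$.
2. *$a$ is a proper ancestor of $v$, and $v$ has a parent $u\notin Z$.* Put a sign $t$ at $u$ and give $v$ the coordinate $bt$. Its residual is $bt$.
3. *$a$ is a proper ancestor of the end of a zigzag.* Let $c_1,\dots,c_k$ be the colliders of the zigzag followed by its end, and put $c_0=v$. The segment from $c_{i-1}$ to $c_i$ has a top node outside $Z$. Put a sign $t_i$ there, and copy it to all nodes of the segment outside $Z$. Give $c_i$ the coordinate $t_it_{i+1}$ for $0<i<k$, and give $c_k$ the coordinate $bt_k$. Now $X_Z$ reveals $b$. If $b=1$, it also reveals $t_1$. If $b=0$, it is unchanged when all the $t_i$ are flipped. So the coordinate $t_1$ of $v$ has residual $(1-b)t_1$.

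We next choose $a$. Suppose $pa(x)\subseteq Z\subseteq nd(x)$. Since $x$ does not carry the triple, there is a directed path from $x$ to $y$, and it avoids $Z$. Take $a=x$, using construction 1 for $x$ and construction 2 for $y$. The case $pa(y)\subseteq Z\subseteq nd(y)$ is symmetric.

Otherwise, since the triple is not detached, we can take a parentless node $a$ with descendants in both $\{x\}\cup B_x$ and $\{y\}\cup B_y$. For each $v\in\{x,y\}$ there are two cases.

- *$a$ is an ancestor of $v$.* If constructions 1 and 2 do not apply, then $pa(v)\subseteq Z$, so $v$ has a descendant in $Z$. A directed path from $v$, stopped on first entering $Z$, is a zigzag. Construction 3 applies.
- *$a$ is an ancestor of some $z\in B_v$ but not of $v$.* Take a walk from $v$ to $z$ as in (K4), given $Z\setminus\{z\}$, and stop it at its first visit to $z$. Either this is a zigzag, or its final segment is directed from $z$ to the last collider, in which case we drop that segment. Either way $a$ is an ancestor of the end of a zigzag. It is a proper ancestor because that end has a parent. Construction 3 applies.

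Finally, replace each vector by its inner product with real coefficients that are linearly independent over $\mathbb Q$. This gives a scalar ANM. All vectors and residual vectors are rational, so the scalars determine them. To obtain densities, add a small centered uniform variable to each noise, and let the mechanisms remove it by rounding. Each residual then changes only by its own uniform term, so it still determines the old residual. □

### Connect Equivalent Graphs by Edge Reversals

**Definition 3.** *(Quiet nodes and edges). Let $C(v)$ be the connected component of $v$ in the subgraph induced by $nd(v)\cup\{v\}$. The node $v$ is quiet if every edge of $C(v)$ has its tail in $pa(v)$. An edge $x\to y$ is quiet if it is covered, $y$ is quiet, and $x$ is quiet after the edge is reversed.*

The set $nd(v)\cup\{v\}$ is ancestral, and so is each of its components. Thus $C(v)$ contains every non-descendant related to $v$. If $v$ is quiet, then $pa(w)\subseteq pa(v)$ for every $w\in C(v)$, and in particular $pa(v)$ is ancestral. A quiet edge remains quiet after it is reversed.

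**Theorem 2.** *Let $G$ have maximum in-degree $d$. The following are equivalent.*

1. *$\mathcal I(G)=\mathcal I(G')$.*
2. *$G$ and $G'$ are Markov equivalent, and $\mathcal I(G)$ and $\mathcal I(G')$ agree on all triples $(x,y|Z)$ with $x,y$ related and $|Z|\le d$.*
3. *$G'$ is obtained from $G$ by successively reversing quiet edges, each at most once.*

*Proof.* **(1) ⇒ (2).** Of two nonadjacent nodes, one is not an ancestor of the other, and it carries the triple given its own parents. All triples in $\mathcal I(G)$ are d-separations. So $\mathcal I(G)$ determines the skeleton and a d-separating set for each nonadjacent pair, and hence the v-structures. Apply (K1).

**(3) ⇒ (1).** Let $G'$ arise by reversing one quiet edge $x\to y$. By symmetry it suffices to show $\mathcal I(G)\subseteq\mathcal I(G')$. Detached triples are unaffected, as are triples carried by nodes other than $x$ and $y$.

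So let $v\in\{x,y\}$ carry $(v,w|Z)$ in $G$. Then $w\notin pa(y)\cup\{y\}$, and $Z\cup\{v,w\}$ lies in the ancestral set $A=nd(y)\cup\{y\}$.

Suppose $w\in C(y)$. Since $y$ is quiet, $w$ has no child in $A$, and therefore no proper descendant in $A$. Also $pa(w)\subseteq pa(y)\cap nd(v)=pa(v)\subseteq Z$. Thus $w$ carries the triple, in $G$ and so in $G'$.

Suppose $w\notin C(y)$. A d-connecting path between nodes of $A$, given a subset of $A$, stays in $A$. So $\{v\}\cup B_v$ and $\{w\}\cup B_w$ lie in different components of $A$, and the triple is detached.

**(2) ⇒ (3).** Suppose $G\ne G'$. Take the covered edge $x\to y$ from (K2) and put $P=pa(x)$. We show that this edge is quiet. Reversing it then preserves $\mathcal I(G)$ and removes one disagreement with $G'$, so induction finishes the proof.

*Step 1: $y$ is quiet in $G$.* Let $S$ be the set of nodes of $nd(y)\setminus pa(y)$ that are related to $y$. For $w\in S$, the node $y$ carries $(y,w|pa(y))$ in $G$. It cannot do so in $G'$, where $x$ is its child. So $w$ carries this triple in $G'$:
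$$pa'(w)\subseteq pa(y),\qquad pa(y)\cup\{y\}\subseteq nd'(w).\tag{1}$$

Suppose $w\in S$ has a neighbor $u\in nd(y)\setminus pa(y)$. Equ. (1) forces $w\to u$ in $G'$. Then $u$ is related to $y$, so $u\in S$, and Equ. (1) fails for $u$. Hence all neighbors of $w$ in $nd(y)$ lie in $pa(y)$.

Suppose next that $w\in S$ has a child in $pa(y)$ in $G$. Since $w\notin P$, this child lies in $P$. So $w$ is an ancestor of $x$ that is not adjacent to $x$. By Equ. (1), $w$ carries $(w,x|P\cup\{y\})$ in $G'$. In $G$ neither endpoint carries it, because $x$ descends from $w$ and $y$ descends from $x$. This contradicts condition 2.

Every neighbor of a parent of $y$ is related to $y$. Therefore $C(y)\subseteq pa(y)\cup\{y\}\cup S$, and only the nodes of $pa(y)$ are tails of edges in $C(y)$.

*Step 2: $x$ is quiet after the reversal.* In $G$, let $D$ be the set of descendants of the children of $x$ other than $y$. Since $x\to y$ is covered, $y\notin D$. Let $T$ be the set of proper descendants of $y$ outside $D$. We claim that
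$$pa(w)\subseteq P\cup\{y\}\quad\text{for all } w\in T.\tag{2}$$

A node $w\in T$ is related to $x$ and not adjacent to it. Suppose $w$ descends from $x$ in $G'$, and take a shortest directed path $x\to c\to\cdots\to w$ there. This path has no chords. We have $c\ne y$, and also $c\notin P$, because by the choice of $y$ no edge into $x$ is reversed. So $x\to c$ in $G$. The path contains no v-structure in $G'$, and hence none in $G$. It is therefore directed in $G$ too, which gives $w\in D$, a contradiction.

Thus $x$ carries $(x,w|pa'(x))$ in $G'$. In $G$ only $w$ can carry this triple, so every parent of $w$ is adjacent to $x$. No such parent lies in $D$, which proves Equ. (2).

After the reversal, $x$ has parents $P\cup\{y\}$ and non-descendants $nd(x)\cup\{y\}\cup T$, where $nd(x)$ still refers to $G$. Every edge with its head in $\{x,y\}\cup T$ then has its tail in $P\cup\{y\}$. Any other edge in the component of $x$ lies in $nd(x)$ and is connected to $P$ within $nd(x)$. Such an edge belongs to $C(y)$ in $G$, so by Step 1 its tail lies in $pa(y)\cap nd(x)=P$. □

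### Describe the Equivalence Class

**Lemma 1.**

*(a) If $x\to y$ is covered and $y$ is quiet, then $x$ is quiet.*

*(b) Related, nonadjacent quiet nodes have the same parents.*

*(c) Let $x\to y$ be covered, let $y$ and $v\notin\{x,y\}$ be quiet, and suppose $pa(v)\ne pa(y)$. Then $v$ stays quiet when the edge is reversed.*

*Proof.* (a) We have $C(x)\subseteq C(y)$, and $x$ has no child in $C(x)$.

(b) The proper ancestors of a quiet node are its parents. So each of the two nodes lies in the other's component $C(\cdot)$, and each parent set contains the other.

(c) The reversal preserves $pa(v)$ and the node set of $C(v)$. Quietness could be lost only if the edge lies in $C(v)$ and $y\notin pa(v)$. In that case $x\in pa(v)$, so $y$ and $v$ are related and nonadjacent. This contradicts (b). □

A *complete split graph* consists of a clique, an independent set, and all edges between the two.

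**Theorem 3.** *The RCIT class of $G$ is obtained by choosing an orientation from a set $\mathcal O_K$ independently for each chain component $K$. If $K$ has no quiet node, then $|\mathcal O_K|=1$. Otherwise there are a member $H$ of the class, a clique $Q\subseteq K$, an independent set $W\subseteq K$ completely joined to $Q$, and a set $E\subseteq Q\times W$, such that $\mathcal O_K$ consists of the orientations obtained from $H$ by either*

- *reordering $Q$ arbitrarily, or*
- *choosing $(q,w)\in E$ and reordering $Q\cup\{w\}$ arbitrarily with $q$ last.*

*Consequently,*
$$|\mathcal O_K|=|Q|!\,(1+|E|),$$
*and the undetermined edges of $K$ form a complete split graph. These objects can be computed from $G$ in polynomial time. Every connected complete split graph occurs.*

*Proof.* **The components are independent.** Let $e=(x\to y)$ and $\tilde e=(\tilde x\to\tilde y)$ be quiet edges in different components. A node with the same parents as $y$ receives a covered edge from $x$, so it lies in the component of $e$. The same holds for $\tilde e$.

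Lemma 1(c) therefore shows that $\tilde y$ stays quiet after $e$ is reversed, and that $y$ stays quiet after $\tilde e$ is reversed. Applying it again, in the DAG with $\tilde e$ reversed, shows that $\tilde x$ is quiet after both reversals. So $\tilde e$ stays quiet when $e$ is reversed. Since quiet reversals can be undone, they neither create nor destroy quiet edges in other components. Theorem 2 now gives the product form. A component without quiet nodes admits no reversal.

**The quiet nodes of one component.** Fix a member $H$ and a component $K$ with a quiet node. Let $W(H)$ be the set of quiet nodes of $K$ of largest in-degree. Take $w\in W(H)$ and put $Q=pa(w)\cap K$.

By (K3), $Q$ is a clique. Since $pa(w)$ is ancestral, the order of $Q$ gives a path of covered edges $q_1\to\cdots\to q_k\to w$. By Lemma 1(a), all the $q_j$ are quiet. A quiet child of $w$ would have larger in-degree than $w$. So, by Lemma 1(b), the quiet nodes of $K$ are exactly $Q\cup W(H)$, and all nodes of $W(H)$ have the same parents. The only possible quiet edges in $K$ are thus $q_j\to q_{j+1}$ and the edges from $q_k$ to $W(H)$.

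A quiet reversal does not decrease the largest in-degree of a quiet node of $K$. Indeed, either the new head has that in-degree, or $W(H)$ stays quiet by Lemma 1(c). Since reversals can be undone, this in-degree is constant on the class.

**Reordering $Q$.** After $q_j\to q_{j+1}$ is reversed, $W(H)$ stays quiet by Lemma 1(c), and so $Q$ stays quiet by Lemma 1(a). Hence this edge is quiet. The same argument applied backwards shows that $W(H)$ is unchanged. So all $k!$ orders of $Q$ occur. We call this set of DAGs the *block* of $H$.

**Leaving the block.** For $q\in Q$ and $w\in W(H)$, let $H_{q,w}$ be obtained by reordering $Q\cup\{w\}$ with $q$ last. Let $E$ be the set of pairs $(q,w)$ for which $q$ is quiet in $H_{q,w}$. By Lemma 1(a) and (c), this does not depend on the order of the other nodes of the clique. The quiet reversals that leave the block of $H$ lead exactly to the blocks of the DAGs $H_{q,w}$ with $(q,w)\in E$, and $q\in W(H_{q,w})$.

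We can choose $H$ so that
$$W(H_{q,w})=\{q\}\quad\text{for all }(q,w)\in E.\tag{3}$$
To see this, suppose first that $|W(H)|\ge2$, and take $w'\in W(H)\setminus\{w\}$. In $H_{q,w}$, the proper ancestors of $w'$ are $q$ and the parents of $q$. If another node $q'$ has the same parents as $q$, the edge $q\to w'$ therefore lies in $C(q')$, and $q'$ is not quiet. So Equ. (3) holds. If instead $|W(H)|=1$ and Equ. (3) fails, replace $H$ by an offending $H_{q,w}$, which falls under the first case. All these checks take polynomial time.

By Equ. (3), a reversal that leaves the block of $H_{q,w}$ only moves another node $r$ of $Q\cup\{w\}$ to the last position, where $r$ is quiet. If $r=w$, we are back in the block of $H$. Otherwise $(r,w)\in E$, and we are in the block of $H_{r,w}$. These $1+|E|$ distinct blocks are therefore all of $\mathcal O_K$.

The undetermined edges are those within $Q$ and those joining $Q$ to a node $w$ that appears in $E$. They form a complete split graph. Conversely, orient a connected complete split graph with its clique $Q$ before its independent set $W$. Then all of $W$ is quiet and $E=Q\times W$, so every edge is undetermined. □

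Every member of the class has an RCIT-faithful model by Theorem 1. So no method that sees only which triples are accepted can always orient more edges than Theorem 3 allows. We next attain this limit privately.

## Private Recovery of the RCIT Class

Let $s(x,y|Z)$ be a residual dependence score with global sensitivity $\triangle$, and let $\tau$ be a threshold. We use global sensitivity because noise scaled directly to local sensitivity is not private in general (Nissim, Raskhodnikova, and Smith 2007).

A *question* is a list of triples, each proposed as accepted or rejected. Its value is the minimum over the list of $\tau-s$ for proposed acceptances and $s-\tau$ for proposed rejections. This value has sensitivity $\triangle$. Questions are answered by AboveThreshold with $\epsilon_0=\epsilon/c$, where $c=p(p+1)/2+1$, and a new run starts after each "yes". An empty question is answered "yes" without using the data.

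Alg. 1 *pins* a node when it learns that node's parents. An edge inside a chain component is *free* if neither endpoint is pinned, and a component with a free edge is *open*.

A *candidate* for an open component is formed from an ordered clique $J$ of at most $d+1$ nodes that meets all its free edges. Free edges inside $J$ follow the order, and the other free edges point away from $J$. Edges at pinned nodes keep their known directions. Candidates with a cycle or v-structure are discarded.

By (K3), the parents and descendants of a node depend only on the orientation of its own component. Call a node *variable* if they differ between candidates.

**Algorithm 1: Private recovery of the RCIT class**

**Input:** scores $s$, threshold $\tau$, in-degree bound $d$, privacy parameter $\epsilon$.

1. For each pair $x,y$, ask whether $(x,y|Z)$ is accepted, for $|Z|\le d$ in order of increasing size. At the first "yes", delete the edge, record $Z$, and move to the next pair.
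2. Find the Markov class from the v-structures and the rules of (Meek 1995).
3. Whenever the set $Z$ recorded for $v,w$ contains a node not adjacent to $w$, pin $pa(v)=Z$.
4. For each unpinned $v$, go through all sets $Z$ of at most $d$ neighbors of $v$, and all edges $u-w$ such that $w$ is related to $v$ and neither endpoint equals or is adjacent to $v$. Ask whether $(v,u|Z)$ and $(v,w|Z)$ are both accepted. At the first "yes", pin $pa(v)=Z$ and move to the next node.
5. Orient all edges at pinned nodes. For each open component $K$, list the triples with $|Z|\le d$ on related, nonadjacent pairs that have a variable endpoint in $K$. Adopt the first candidate whose predicted outcomes on this list receive a "yes".
6. Return the resulting DAG and its class from Theorem 3. If any step is impossible, return "fail".

**Theorem 4.** *Alg. 1 is $\epsilon$-differentially private. For $d\ge1$, it asks at most $N=p^{O(d)}$ questions and runs in time $p^{O(d)}$, apart from computing scores. Let $G$ have maximum in-degree at most $d$. Suppose that, for $|Z|\le d$, the scores satisfy $s\le\tau-\gamma$ on $\mathcal I(G)$ and $s\ge\tau+\gamma$ elsewhere, where*
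$$\gamma>\frac{6c\triangle}{\epsilon}\ln\frac{2N}{\beta}.$$
*Then Alg. 1 returns the RCIT class of $G$ with probability at least $1-\beta$.*

*Proof.* Line 1 receives at most $p(p-1)/2$ positive answers. Lines 4 and 5 together receive at most $p$, because each open component contains an unpinned node. So there are at most $c$ runs, and privacy follows by composition. Every enumeration has size $p^{O(d)}$. A union bound over at most $2N$ Laplace variables shows that all answers are correct with probability at least $1-\beta$. Assume this event.

**Lines 1–4 are correct.** Lines 1 and 2 are correct by Theorem 1. A nonempty recorded set belongs to a related pair, so by minimality it is the parent set of an endpoint that carries the triple. This justifies Line 3.

In Line 4, the head of the edge $u-w$ is related to $v$ and has a parent outside $Z$. Its triple with $v$ must therefore be carried by $v$. Since $Z$ consists of neighbors of $v$, this forces $pa(v)=Z$.

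Any node $v$ that is still unpinned has two properties, by Lines 3 and 4 respectively:

- **(U1)** Every proper ancestor of $v$ that is not adjacent to $v$ is adjacent to all parents of $v$.
- **(U2)** Every edge within $nd(v)$ that has an endpoint related to $v$ meets $pa(v)$.

**The true orientation is a candidate.** Let $K$ be open, and let $v$ be its last unpinned node in a topological order of $G$. Then $v$ is not the source of $K$. Let $J$ be the set of its proper ancestors in $K$, and let $u$ be its last parent in $K$.

Every other node of $J$ precedes $u$. It is also adjacent to $u$, by (K3) if it is a parent of $v$ and by (U1) otherwise. So $J\subseteq pa(u)\cup\{u\}$, which makes $J$ a clique of at most $d+1$ nodes. Each free edge of $K$ lies in $nd(v)\cup\{v\}$. It either ends at $v$ or falls under (U2), so it meets $J$. Since $J$ is ancestral within $K$, it generates the true orientation.

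**Open components can be treated separately.** We claim that two related, nonadjacent nodes in different open components $K$ and $L$ cannot both be variable. By (K3), all nodes of a component have the same parentless ancestors, so all of $K$ is related to all of $L$. Name the components so that no directed path leads from $L$ to $K$.

Let $a\to b$ be a free edge of $L$, and let $P$ be the set of outside parents of $L$. By (U1), every ancestor of $b$ outside $L$ is adjacent to $a$ or $b$, and hence lies in $P$. So $P$ is ancestral. By (U2) applied to $b$, every edge of $K$ meets $P$.

Nodes of $K\cap P$ are adjacent to all of $L$. Consider instead $x\in K\setminus P$. Its neighbors in $K$ lie in the ancestral set $P$, so they are all its parents. Moreover, the edge $a\to b$ lies in $nd(x)\setminus pa(x)$, so $x$ is pinned by (U2). In every candidate, $x$ thus has the same parents and no child in $K$. It is not variable, which proves the claim.

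Consequently each candidate determines the outcomes on its list in Line 5, and the true candidate passes. Triples on related pairs with no variable endpoint are predicted correctly by every choice. The returned DAG therefore satisfies condition 2 of Theorem 2. □

Suitable scores exist. Take any consistent estimator of the Gaussian-kernel Hilbert–Schmidt independence criterion of the two residuals. Clip it to $[0,1]$ and average it over $\lfloor\sqrt m\rfloor$ disjoint equal blocks of the $m$ samples, as in subsample-and-aggregate (Nissim, Raskhodnikova, and Smith 2007). Then $\triangle=1/\lfloor\sqrt m\rfloor$. In an RCIT-faithful model, with $\tau$ strictly between zero and the smallest positive population score, the hypothesis of Theorem 4 holds with probability tending to one.

Line 3 asks no questions, so it costs no privacy. By (U1), it already finds the parents of every node that has an ancestor at distance three or more in the skeleton.

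## Performance Evaluation

We ran no simulations. Tab. 1 gives exact class sizes.

| Causal graph | Markov class | RCIT class |
|---|---|---|
| Rooted tree on $p$ nodes, diameter at least 4 | $p$ | 1 |
| $a\leftarrow b\to c\to d$ | 4 | 2 |
| $n\ge2$ triangles sharing only the root | $(2n+1)2^n$ | 1 |
| $k$-clique pointing to $n$ nonadjacent nodes | $k!(1+kn)$ | $k!(1+kn)$ |
| *Asia* | 6 | 1 |

Table 1: Number of DAGs compatible with the test outcomes.

In a rooted tree, an edge $r\to y$ is quiet exactly when $r$ is the root and all other nodes are leaves attached to $r$ or $y$. This requires diameter at most 3. In the triangle example, only the root is quiet.

*Asia* is one of the benchmarks in (Zhang et al. 2023). Its covered edges are *asia*→*tub*, *smoke*→*lung* and *smoke*→*bronc*. For each of them, either before or after reversal, the component $C(\cdot)$ of the head contains an edge into *either* whose tail is not a parent of that head. So none is quiet, and RCIT determines the whole graph.

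## Conclusion & Future Work

We determined exactly which causal graphs RCIT can distinguish in additive noise models. Its classes are connected by quiet reversals, leave only complete split graphs unoriented, and can be recovered privately at little cost beyond the skeleton search.

The results assume that all variables are observed, and the recovery guarantee relies on RCIT-faithfulness. Narrower families, such as linear Gaussian models, accept additional triples, so the new orientation rules do not apply to them. We also do not claim that the margin in Theorem 4 is optimal. The corresponding classes for hidden variables and for restricted mechanisms remain to be characterized.
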